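# A Direct Proof of the Equilibrium Characterization for Side Constrained Asymmetric Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson and Patriksson characterized the solutions to a side constrained traffic assignment model as Wardrop equilibria in which saturated constraints add queueing delays to the travel costs. Necessity holds for differentiable side constraints under a constraint qualification on the whole constraint system, which is automatic for affine constraints. Sufficiency holds for convex side constraints. The original proof obtains the delays from the Karush–Kuhn–Tucker theorem.

We give a short, self-contained proof that uses no multiplier rule, theorem of the alternative, separation theorem or duality theory. Violations of the linearized side constraints are penalized quadratically, and the exact delays are read off at one finite value of the penalty parameter. The key observation is that a limit of route flows uses no route that a sufficiently close flow leaves empty.

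**Keywords:** Traffic Assignment, Side Constraints, Variational Inequalities, Generalized Wardrop Conditions, Queue Equilibrium, Penalty Functions.

## 1 Introduction and motivation

Under Wardrop's [18] user equilibrium principle, traffic is carried only by least-cost routes. Capacities and other flow restrictions can defeat this principle, since a cheap route may be full. It is restored if each saturated restriction is allowed to charge a suitable delay. Our subject is the proof that such delays exist.

Consider a finite, strongly connected network with link set $\mathcal A$ and a set $\mathcal C$ of origin-destination (O-D) pairs. Pair $(p,q)$ has a demand $d_{pq}>0$ and a set $\mathcal R_{pq}$ of simple routes. Let $\mathcal R$ be the set of all these routes and $\Delta$ the link-route incidence matrix. The feasible route flows and link flows form the compact convex sets

$$
H=\Big\{h\in\Re_+^{|\mathcal R|}\ \Big|\ \sum_{r\in\mathcal R_{pq}}h_r=d_{pq},\ \ \forall (p,q)\in\mathcal C\Big\},\qquad F=\Delta H .
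$$

Let $t:\Re_+^{|\mathcal A|}\to\Re^{|\mathcal A|}$ be the link cost mapping, on which we need no assumptions. The side constraints are given by finitely many continuously differentiable functions $g_k:\Re_+^{|\mathcal A|}\to\Re$, $k\in\mathcal K$, and $G$ is the set on which $g_k\le 0$ for all $k$. The model asks for an $f^*\in F\cap G$ with

**[TAP-VIP-SC-F]**

$$
t(f^*)^{\mathrm T}(f-f^*)\ge 0,\qquad \forall f\in F\cap G .
$$

For link capacities and separable costs, the description of solutions through generalized costs goes back to Jorgensen [9] and Hearn [8], and the queueing interpretation to Payne and Thompson [16]. Larsson and Patriksson [12, Theorems 2.1 and 3.2] treat general side constraints and asymmetric costs (see also [13]). They freeze the costs at $t(f^*)$ and quote the Karush–Kuhn–Tucker theorem for the resulting program.

That citation carries the difficulty. Already for affine side constraints the characterization contains Farkas' lemma (Proposition 3.3), so a complete proof must establish something at least as strong. Short proofs of the lemma proceed by closedness of finitely generated cones and projection (Kager [10]), by induction on the number of inequalities (Bartl [1]), or by an active set method (Dax [4]). Forsgren and Wright [5] bypass it by perturbing degenerate vertices.

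The work closest to ours uses quadratic penalties. McShane [15] proves a multiplier rule in this way, and Haeser and Santos [7] give a brief version under linear independence or Robinson's condition. Bertsekas and Ozdaglar [3] also cover arbitrary affine constraints, by keeping track of the signs of the constraint values along the approximating sequence. These proofs obtain the multipliers as limits. Korman *et al.* [11] approach linear programming duality by quadratic penalization, again through a limit. It is also known, as a consequence of linear programming theory, that a finite penalty parameter yields an exact dual solution (Mangasarian [14]).

Thus the characterization, the penalty function and the phenomenon of finite exactness are all earlier work. Our contribution is a direct argument for finite exactness which does not presuppose that multipliers exist, and which therefore proves that they do. It removes the part of the penalty proofs that controls the multiplier sequence. Section 2 contains the entire proof, and Section 3 discusses its hypothesis and its strength.

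## 2 Characterization of solutions as queueing equilibria

A link cost vector $w$ assigns the cost $(\Delta^{\mathrm T}w)_r$ to route $r$. We call $h\in H$ a *Wardrop equilibrium for $w$* if each route with $h_r>0$ is a cheapest route of its O-D pair. For flow-dependent costs, $w$ is their value at the flow in question. We first recall a classical reformulation (cf. Smith [17]).

**Lemma 2.1** (equilibria are cheapest flows)**.** *A flow $h\in H$ is a Wardrop equilibrium for $w$ if and only if $\Delta h$ minimizes $w^{\mathrm T}f$ over $f\in F$.*

**Proof.** We have $w^{\mathrm T}\Delta h=\sum_{(p,q)}\sum_{r\in\mathcal R_{pq}}h_r(\Delta^{\mathrm T}w)_r$. The inner sums are minimized independently over $H$, and each is least exactly when the whole demand is placed on cheapest routes. $\square$

Fix $f^*\in F\cap G$, and let $\mathcal K^*=\{k\in\mathcal K\mid g_k(f^*)=0\}$ index the saturated constraints. We linearize them by putting

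$$
\ell_k(f)=\nabla g_k(f^*)^{\mathrm T}(f-f^*),\qquad L=\{f\in F\mid \ell_k(f)\le0,\ \ \forall k\in\mathcal K^*\}.
$$

Let $T$ be the tangent cone of $F\cap G$ at $f^*$, that is, the set of limits of sequences $\lambda_j(f^j-f^*)$ with $\lambda_j>0$ and $F\cap G\ni f^j\to f^*$.

**Assumption 2.2** (constraint qualification)**.** *For each $f\in L$, the vector $f-f^*$ lies in the closed convex hull of $T$.*

This is a form of Guignard's [6] condition, the weakest of the customary qualifications. In particular, it holds for all affine side constraints (Proposition 3.1).

In the terminology of [12], $(f^*,\beta)$ is a *distributed queue equilibrium* if $\beta\in\Re_+^{|\mathcal K|}$ and $\beta_k=0$ for $k\notin\mathcal K^*$. The *generalized link costs* are

$$
\bar t(\beta)=t(f^*)+\sum_{k\in\mathcal K}\beta_k\nabla g_k(f^*),
$$

so that for such a $\beta$ and every $f$,

$$
\bar t(\beta)^{\mathrm T}(f-f^*)=t(f^*)^{\mathrm T}(f-f^*)+\sum_{k\in\mathcal K^*}\beta_k\ell_k(f). \tag{2.1}
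$$

**Theorem 2.3** (equilibrium characterization of solutions)**.** *Let $h^*\in H$ and $f^*=\Delta h^*\in G$.*

**(a)** *If $f^*$ solves* [TAP-VIP-SC-F] *and Assumption 2.2 holds, then there is a $\beta$ such that $(f^*,\beta)$ is a distributed queue equilibrium and $h^*$ is a Wardrop equilibrium for $\bar t(\beta)$.*

**(b)** *If such a $\beta$ exists and $F\cap G$ is convex (in particular, if each $g_k$ is convex on $F$), then $f^*$ solves* [TAP-VIP-SC-F].

**Proof.** **(a)** The variational inequality makes $v\mapsto t(f^*)^{\mathrm T}v$ nonnegative on $T$, and hence on its closed convex hull. By Assumption 2.2,

$$
t(f^*)^{\mathrm T}(f-f^*)\ge0,\qquad\forall f\in L. \tag{2.2}
$$

For $n=1,2,\dots$, choose $h^n\in H$ so that $f^n=\Delta h^n$ minimizes the continuously differentiable function

$$
P_n(f)=t(f^*)^{\mathrm T}(f-f^*)+\frac n2\sum_{k\in\mathcal K^*}\max\{0,\ell_k(f)\}^2
$$

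over $F$. Put $\beta^n_k=n\max\{0,\ell_k(f^n)\}$ for $k\in\mathcal K^*$, and $\beta_k^n=0$ otherwise. Then $\nabla P_n(f^n)=\bar t(\beta^n)$. Since $F$ is convex, minimality gives $\bar t(\beta^n)^{\mathrm T}(f-f^n)\ge0$ for all $f\in F$. By Lemma 2.1, $h^n$ is a Wardrop equilibrium for $\bar t(\beta^n)$.

Let $\hat h\in H$ be an accumulation point of $\{h^n\}$, and let $\hat f=\Delta\hat h$. We have $P_n(f^n)\le P_n(f^*)=0$, and the first term of $P_n$ is bounded on $F$. Hence $\max\{0,\ell_k(f^n)\}\to0$ for each $k\in\mathcal K^*$, and $\hat f\in L$. As there are finitely many routes and constraints, we may *fix one $n$* with $h^n$ so close to $\hat h$ that

$$
\hat h_r>0\ \Longrightarrow\ h^n_r>0,\qquad\forall r\in\mathcal R, \tag{2.3a}
$$

$$
\ell_k(\hat f)<0\ \Longrightarrow\ \ell_k(f^n)<0,\qquad\forall k\in\mathcal K^*. \tag{2.3b}
$$

Take $\beta=\beta^n$. By construction, $(f^*,\beta)$ is a distributed queue equilibrium.

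By (2.3a), $\hat h$ uses only routes that $h^n$ uses, so it too is a Wardrop equilibrium for $\bar t(\beta)$. Thus $\hat f$ minimizes $\bar t(\beta)^{\mathrm T}f$ over $F$. By (2.3b) and $\hat f\in L$, we have $\beta_k\ell_k(\hat f)=0$ for all $k\in\mathcal K^*$. Now (2.1) and (2.2) give

$$
\bar t(\beta)^{\mathrm T}(\hat f-f^*)=t(f^*)^{\mathrm T}(\hat f-f^*)\ge0 .
$$

So $f^*$ is a minimizer as well, and by Lemma 2.1, $h^*$ is a Wardrop equilibrium for $\bar t(\beta)$.

**(b)** Let $f\in F\cap G$ and $k\in\mathcal K^*$. The function $g_k$ is nonpositive on the segment from $f^*$ to $f$ and vanishes at $f^*$, so $\ell_k(f)\le0$. Then (2.1) and Lemma 2.1 give $t(f^*)^{\mathrm T}(f-f^*)\ge\bar t(\beta)^{\mathrm T}(f-f^*)\ge0$. $\square$

The two parts together give Theorem 3.2 of [12]. Theorem 2.1 of [12], which like part (a) requires no convexity, is phrased for an arbitrary pair of multipliers. To recover that phrasing, recall that $(\pi,\beta)$ is a *multiplier pair* at $h^*$ if $(f^*,\beta)$ is a distributed queue equilibrium and the Lagrangean

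$$
t(f^*)^{\mathrm T}\Delta h+\sum_{k\in\mathcal K}\beta_kg_k(\Delta h)-\sum_{(p,q)\in\mathcal C}\pi_{pq}\Big(\sum_{r\in\mathcal R_{pq}}h_r-d_{pq}\Big)
$$

has at $h^*$ a nonnegative derivative in each $h_r$, equal to zero if $h_r^*>0$.

**Corollary 2.4** (multipliers are equilibrium delays)**.** *Let $h^*\in H$ and $f^*=\Delta h^*\in G$. Then $(\pi,\beta)$ is a multiplier pair at $h^*$ if and only if $\beta$ has the two properties in Theorem 2.3(a) and each $\pi_{pq}$ is the least generalized route cost in O-D pair $(p,q)$.*

**Proof.** For $r\in\mathcal R_{pq}$ the derivative is $(\Delta^{\mathrm T}\bar t(\beta))_r-\pi_{pq}$. The conditions on the derivatives therefore say that no route of the pair costs less than $\pi_{pq}$, and that each used route costs exactly $\pi_{pq}$. Some route is used, since $d_{pq}>0$. $\square$

The proof of Theorem 2.3 has a queueing interpretation: each linearized restriction charges a delay equal to $n$ times its overload. The delays become exact even though the overload may persist. For example, take two parallel links with costs 1 and 2, a demand of 2, and the capacity constraint $f_1\le1$. Then $f_1^n=1+1/n$ is never feasible, while $\beta^n=1$ is always the equilibrium delay.

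We can now say precisely what has been saved. After forming the penalized problems, the proofs in [3, 7, 15] go on to

1. force the minimizers to converge to the given solution, by means of a localizing ball and a proximal term;
2. normalize the approximate multipliers and apply compactness a second time;
3. exclude a degenerate limit by a further argument, when Karush–Kuhn–Tucker multipliers are wanted.

All three steps are replaced by the choice (2.3). The flow $\hat f$ need not equal $f^*$, and we never ask whether $\{\beta^n\}$ is bounded. Dependent constraints and the absence of strictly feasible flows need no separate treatment. Compared with the route through Farkas' lemma, we retain only the linearization (2.2). There is no closedness lemma, projection, induction or rank argument, and no multipliers for the network constraints have to be introduced and then eliminated.

## 3 The constraint qualification and the affine case

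Nothing in this section is used in the proof above. We first confirm that Assumption 2.2 covers the usual hypotheses.

**Proposition 3.1** (standard qualifications suffice)**.** *Let $h^*\in H$ and $f^*=\Delta h^*\in G$. Assumption 2.2 holds in each of the following cases.*

**(a)** *Every $g_k$ is affine.*

**(b)** *Some $f^\circ\in L$ has $\ell_k(f^\circ)<0$ for each $k\in\mathcal K^*$ for which $g_k$ is not affine.*

**(c)** *The system $h\in H$, $g_k(\Delta h)\le0$, $k\in\mathcal K$, satisfies Guignard's condition at $h^*$: every direction satisfying its linearized equality and active inequality constraints lies in the closed convex hull of the tangent cone of its solution set.*

**Proof.** Case (a) is case (b) with $f^\circ=f^*$.

In case (b), let $f\in L$, $0<\varepsilon<1$ and $v=(1-\varepsilon)f+\varepsilon f^\circ-f^*$. For small $s>0$, the point $f^*+sv\in F$ satisfies the unsaturated constraints by continuity. It satisfies the saturated ones because their derivatives along $v$ are nonpositive, and negative unless the constraint is affine. Hence $v\in T$, and we let $\varepsilon\to0$.

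In case (c), write $f\in L$ as $\Delta h$ with $h\in H$. The direction $h-h^*$ satisfies the linearized constraints, so it lies in the closed convex hull of the tangent cone at $h^*$. The linear map $\Delta$ carries that cone into $T$, and $h-h^*$ to $f-f^*$. $\square$

Case (b) includes Slater's condition relative to $F$, since $\ell_k\le g_k$ on $F$ when $k\in\mathcal K^*$ and $g_k$ is convex. Case (c) includes Abadie's qualification, and hence the stronger ones in Bazaraa *et al.* [2, Chapter 5], to which [12] refers. The argument is the same if the link flows are kept as additional variables.

The hypothesis in [12] is worded as a constraint qualification "for $G$", and is applied there to the program over $F\cap G$. We have read it as it is applied. This loses no valid form of the theorem, since a qualification for $G$ alone does not imply the characterization.

**Example 3.2** (the qualification must involve $F$)**.** Take two parallel links with costs 1 and 2 and a demand of 2, together with an unused return link. Let the only side constraint be $g(f)=f_1^2+f_2^2-2\le0$. This constraint is convex, has a strictly feasible point, and has a nonzero gradient wherever it is active. On $F$ we have $g(f)=2(f_1-1)^2$, so the flow with $f_1=f_2=1$ is the only feasible one and solves the model. It uses both links, but their generalized costs $1+2\beta$ and $2+2\beta$ differ for every $\beta$.

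Finally, we verify that the theorem contains Farkas' lemma. This is why an appeal to that lemma, or to linear programming duality, would only move the work elsewhere.

**Proposition 3.3** (the affine case yields Farkas' lemma)**.** *Let $A$ be a real matrix with $m$ columns and let $b\in\Re^m$. If $Ax\le0$ implies $b^{\mathrm T}x\ge0$, then $b+A^{\mathrm T}\beta=0$ for some $\beta\ge0$.*

**Proof.** Take nodes $0,\dots,m$ and a number $M>\max_i|b_i|$. For $i=1,\dots,m$, join $i-1$ to $i$ by two parallel links with costs $M+b_i$ and $M$, and give this O-D pair the demand 2. Add an unused link from $m$ to $0$. Write the flow on the first link of pair $i$ as $1+x_i$, and impose the side constraints $Ax\le0$.

The flow $f^*$ with $x=0$ solves the model, because $t(f^*)^{\mathrm T}(f-f^*)=b^{\mathrm T}x$ on $F$. Let $\beta$ be given by Theorem 2.3(a). Both links of pair $i$ are used, so $M+b_i+(A^{\mathrm T}\beta)_i=M$ for every $i$. $\square$

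## 4 Conclusions and further research

Under Assumption 2.2, equilibrium queueing delays exist by one compactness argument and one elementary property of Wardrop equilibria: at fixed costs, a flow that uses only routes of an equilibrium is itself an equilibrium. When the feasible set is convex, the converse follows from the identity (2.1). Only the values $t(f^*)$ and $\nabla g_k(f^*)$ enter the construction, which explains why asymmetry of the costs causes no difficulty.

The proof establishes existence and is not a solution method, since $P_n$ is built from the solution $f^*$ and no bound on $n$ is given. The choice (2.3) also depends on there being finitely many routes and constraints. It would be of interest to know what can replace it in continuous-time assignment models, where this finiteness is lost.
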